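# How robust can an ICP initialization be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *E–Init* algorithm of Kolpakov and Werman starts ICP from a short summary of a noisy point cloud, its covariance ellipsoid. This note asks whether another summary could be more robust, and finds the exact optimum. Let $n$ points be sampled from a solid or a surface and perturbed adversarially at the scale of their spacing. Every method that summarizes the noisy cloud in $o(n)$ bits amplifies the noise by at least a factor $\kappa>1$, where $\kappa^2$ is the largest ratio of the rigid to the fluid moment of inertia of the shape. Finitely many moments, stored in $O(\log n)$ bits, come arbitrarily close to $\kappa$. When the noise is a small fraction of the spacing, $O(n)$ bits bring the factor close to $1$. In particular, *E–Init* is optimal for solid ellipsoids, and is strictly suboptimal for every shape without a continuous group of linear symmetries.

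## I. Introduction

The Iterative Closest Point (ICP) algorithm [1] refines an alignment of two unlabelled point clouds, and it needs a good starting pose. Kolpakov and Werman [2] obtain one by listing the $2^d$ orthogonal maps that match the principal axes of the two clouds and keeping the best. They bound the effect of noise on this algorithm, called *E–Init*, when the covariance eigenvalues are distinct.

The list is built from a few numbers describing the noisy cloud. Other methods use richer descriptors, such as higher or generalized moments [3], [4] and learned global features [5], [6]. How much can be gained by replacing the ellipsoid with the best possible descriptor?

The closest results come from Wasserstein statistics. Li and Zhao [7] and García Trillos, Jaffe and Sen [8] bound from below the infinitesimal sensitivity of sufficiently regular unbiased estimators. Amari and Matsuda [9] show that the associated Wasserstein estimator for elliptical distributions is the moment estimator. These bounds do not cover registration, where the clean sample is available and its individual points can serve as landmarks. Chang et al. [10] prove a linear space lower bound for deciding approximate congruence of worst-case point sets, which does not determine how accurately a pose can be estimated.

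This note shows that landmarks give no advantage until the descriptor spends a constant number of bits per point. The lower bound has an exact constant and holds for a typical sample. It assumes neither continuity nor equivariance of the descriptor. The main step is that no descriptor of sublinear size can reliably detect a small incompressible deformation of the cloud.

## II. Main algorithm

### A. Shapes and initializers

A *shape* $M\subset\mathbb R^d$ of dimension $k\ge2$ is either a bounded connected Lipschitz domain ($k=d$), or a compact connected smooth submanifold without boundary that lies in no hyperplane. Let $\mu$ be its normalized volume. We assume that the group $G\subset \mathrm O(d)$ preserving $\mu$ is finite. As in the analysis of [2], translations are taken to have been removed.

The specimen $P\in\mathbb R^{d\times n}$ has independent columns $p_i\sim\mu$. Their spacing is of order $h=n^{-1/k}$. Maps and vector fields act on clouds column by column. Put
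$$\langle X,Y\rangle=\frac1n\sum_i x_i\cdot y_i,\qquad \|X\|^2=\langle X,X\rangle,\qquad W(X,Y)=\min_{S\in \mathrm{Sym}(n)}\|XS-Y\|.$$
By Birkhoff's theorem, $W$ is the quadratic Wasserstein distance between the empirical measures. We use the same letter for any two measures of equal mass.

Given a noise level $\delta$, a pair $(O,Q)$ with $O\in\mathrm O(d)$ is *admissible* if $W(Q,OP)\le\delta$. A *$b$-bit initializer* consists of:

- a Borel map $\Phi$ on $\mathbb R^{d\times n}$ with at most $2^b$ values, called the descriptor;
- an arbitrary rule that turns $P$ and $\Phi(Q)$ into a list $\mathcal L\subset\mathrm O(d)$ of candidates, pairwise at least $\sqrt\delta$ apart.

Both may depend on $M$, $n$ and $\delta$, but $\Phi$ is chosen before $P$ is drawn. Separated candidates allow for discrete ambiguities, such as the signs in *E–Init*. Lists with nearby candidates are discussed in Section VI. The *amplification* of the initializer is
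$$\operatorname{amp}(P)=\frac1\delta\ \sup_{(O,Q)\text{ admissible}}\ \min_{U\in\mathcal L}\|UP-OP\|.$$

Throughout, $n\to\infty$ and $\delta=\delta_n\to0$. We write *w.h.p.* for "with probability tending to $1$". Constants do not depend on $n$. The law of large numbers for $P$ is used without comment, and error terms are uniform over admissible pairs.

### B. Rigid and fluid inertia

Let $\mathcal V$ be the space of smooth divergence-free vector fields on $M$, compactly supported if $k=d$ and tangent to $M$ otherwise. Their flows preserve $\mu$. Let $\Pi$ be the orthogonal projection of $L^2(\mu;\mathbb R^d)$ onto the closure of the ambient gradients of polynomials. By the Helmholtz–Hodge decomposition, $\ker\Pi=\overline{\mathcal V}$ (see [11, Ch. I, §1] for Lipschitz domains).

For an antisymmetric matrix $A$, define
$$I(A)=\|Ax\|_\mu^2,\qquad I^*(A)=\|\Pi(Ax)\|_\mu^2=\inf_{v\in\mathcal V}\|Ax-v\|_\mu^2,\qquad \kappa^2=\max_{A\ne0}\frac{I(A)}{I^*(A)}. \tag{1}$$
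The form $I$ is the usual moment of inertia. For a solid, $I^*$ is the classical Stokes–Zhukovsky moment of inertia of an ideal fluid filling $M$. It is also the Wasserstein information matrix [7] of the family of rotated copies of $\mu$.

For any matrix $H$, differentiating $\int f(e^{tH}x)\,d\mu$ for polynomials $f$ gives
$$\Pi(Hx)=0\iff e^{tH}\text{ preserves }\mu\text{ for all }t. \tag{2}$$
Since $G$ is finite, $I^*$ is positive definite and $\kappa<\infty$.

Also $\kappa>1$. Otherwise every field $Ax$ would be orthogonal to $\mathcal V$, so the form $Ax\cdot dx$ would be closed on $M$. Then every antisymmetric bilinear form would vanish on the tangent spaces of $M$, which is impossible for $k\ge2$.

### C. Moment initialization

Fix a smooth, compactly supported radial function $\chi$ equal to $1$ near $\overline M$. Let $F_r$ consist of the products of $\chi$ with polynomials of degree at most $r$. The cutoff limits the influence of outlying points.

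A cloud $X$ defines the functional $m(X):f\mapsto\frac1n\sum_i f(x_i)$ on $F_r$, and $m(\mu)$ is defined likewise. The group $\mathrm O(d)$ acts linearly on functionals, with $V\cdot m(X)=m(VX)$.

Choose $f_1,\dots,f_q\in F_r$ whose gradients form an orthonormal basis of $\nabla F_r\subset L^2(\mu;\mathbb R^d)$. For antisymmetric $B$, put $(JB)_a=\langle\nabla f_a(P),BP\rangle$. Let $2\rho_0$ be the least distance between distinct elements of $G$, with $\rho_0=1$ if $G$ is trivial. Let $C_0=C_0(M,r)$ be a sufficiently large constant.

> **Algorithm: Moment Initialization (*M–Init*)**
>
> 1. Obtain $\tilde m$ by rounding the coordinates of $m(Q)$ to multiples of $\delta^2$.
> 2. Choose a maximal $\rho_0$-separated subset of $\mathcal F=\{V\in\mathrm O(d):|V^t\cdot\tilde m-m(P)|\le C_0\delta\}$.
> 3. For each chosen $V$, set $y_a=(V^t\cdot\tilde m-m(P))(f_a)$ and $B_V=\arg\min_B|JB-y|$.
> 4. Return the candidates $Ve^{B_V}$.

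**Theorem.** *Fix a shape $M$ and $\varepsilon>0$.*

*(a) For $r=r(M,\varepsilon)$ large enough, M–Init uses $O(\log(1/\delta))$ bits. W.h.p. it returns at most $|G|$ candidates and has $\operatorname{amp}(P)\le\kappa+\varepsilon$.*

*(b) Suppose that $b=o(n)$ and $\delta\ge\eta h$ for some fixed $\eta>0$, or that $1\le b=o(n\delta)$. Then every sequence of $b$-bit initializers has $\operatorname{amp}(P)\ge\kappa-\varepsilon$ w.h.p.*

*(c) If $\delta=\eta h$ for a fixed $0<\eta\le\eta_0(M,\varepsilon)$, then some $O(n)$-bit initializer with one candidate has $\operatorname{amp}(P)\le1+\varepsilon$ w.h.p.*

The three parts are proved in Sections III, IV and V.

## III. Correctness of the algorithm

Let $I_r(A)$ be the squared norm of the projection of $Ax$ onto $\nabla F_r$. These quadratic forms increase to $I^*$. The stabilizers of $m(\mu)$, for growing $r$, form a decreasing chain of compact Lie groups with intersection $G$, and such a chain is eventually constant. Thus we can fix $r$ so that the stabilizer is $G$ and
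$$I\le(\kappa+\varepsilon/2)^2I_r.$$
The functions in $F_r$ are bounded, which gives the bit count.

Up to the order of the columns, write $Q=O(P+N)$ with $\|N\|\le\delta$. The functions in $F_r$ are Lipschitz, so $O\in\mathcal F$ once $C_0$ is large. For $V\in\mathcal F$ and $R=V^tO$ we have
$$V^t\cdot\tilde m=m(R(P+N))+O(\delta^2). \tag{3}$$
Hence $R\cdot m(\mu)=m(\mu)+o(1)$, and by compactness $R$ is within $o(1)$ of $G$. Step 2 therefore chooses at most $|G|$ matrices, one of which is within $o(1)$ of $O$. Moreover $|JB|^2=(1+o(1))I_r(B)$ uniformly in $B$, and $y=O(\delta)$. So every $B_V$ is $O(\delta)$, and the candidates are separated as required.

Take the chosen $V$ near $O$, and write $R=e^B$ with $B=o(1)$. The $f_a$ have bounded second derivatives on $\mathbb R^d$, so (3) gives
$$y=JB+z+O(\delta^2+|B|^2),\qquad z_a=\langle\nabla f_a(P),N\rangle.$$
The Gram matrix of the clouds $\nabla f_a(P)$ tends to the identity, so $|z|\le(1+o(1))\delta$. It follows that $B=O(\delta)$.

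Now $J(B_V-B)$ is the orthogonal projection of $z+O(\delta^2)$ onto the image of $J$. Thus $I_r(B_V-B)\le(1+o(1))\delta^2$, and
$$\|Ve^{B_V}P-OP\|=\|(B_V-B)P\|+O(\delta^2)\le(\kappa+\varepsilon/2+o(1))\,\delta.$$
This proves (a).

## IV. Limits of robustness to noise

### A. Incompressible deformations

**Lemma.** *Let $v\in\mathcal V$, and let $T$ be its time-$\delta$ flow. Under either hypothesis of (b), for every $\varepsilon>0$ there is w.h.p. a cloud $Q$ such that*
$$\Phi(Q)=\Phi(P),\qquad W(Q,TP)\le\varepsilon\delta.$$

If $\delta$ is much larger than the distance between two independent samples, one can simply take $Q=P$. The content of the Lemma lies at and below the sampling scale.

Part (b) follows from it by the usual two-point argument. Choose $A$ with $I^*(A)<1$ and $I(A)^{1/2}>\kappa-\varepsilon$. By (1), there is $v\in\mathcal V$ with $\|Ax-v\|_\mu<1$. The time-$\delta$ flows $T_\pm$ of $\pm v$ satisfy
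$$\|T_\pm P-e^{\pm\delta A}P\|=(\|Ax-v\|_\mu+o(1))\,\delta.$$
Applying the Lemma with a small enough tolerance, we get w.h.p. two admissible pairs $(e^{\pm\delta A},Q_\pm)$ with $\Phi(Q_+)=\Phi(Q_-)$. They produce the same list.

If $\operatorname{amp}(P)<\kappa-\varepsilon$, the best candidates for these pairs are $O(\delta)$ apart, and so coincide. Then
$$2\delta\operatorname{amp}(P)\ge\|e^{\delta A}P-e^{-\delta A}P\|=2\delta\,(I(A)^{1/2}+o(1)),$$
a contradiction. It remains to prove the Lemma.

### B. Standard estimates

Let $\nu_{x,t}$ be the normalized restriction of $\mu$ to the ball $B(x,t)$, and let $\nabla_M$ be the gradient along $M$. For $x\in M$ and $t\le\operatorname{diam}M$,
$$ct^k\le\mu(B(x,t))\le Ct^k,\qquad \operatorname{Var}_{\nu_{x,t}}f\le Ct^{2-k}\|\nabla_Mf\|_\mu^2. \tag{4}$$
The second estimate is the Poincaré inequality. It follows from Sobolev extension for domains, and from charts and the global Poincaré inequality for manifolds. The upper volume bound holds for all $x\in\mathbb R^d$.

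Let $\sigma_0,\sigma_1\ge g\mu$ be measures on $M$ of equal mass, where $g>0$. Suppose that $\int f\,d(\sigma_1-\sigma_0)=\int\nabla f\cdot w\,d\mu$ for all smooth $f$. Then
$$W(\sigma_0,\sigma_1)^2\le\int\frac{|w|^2}{g}\,d\mu. \tag{5}$$
This is the Benamou–Brenier bound [12, Theorem 8.3.1] along the linear interpolation, as used by Peyre [13]. The idea of smoothing random points before applying it comes from the matching literature [14].

Finally, let $\mathcal A,\mathcal B$ be sets at Hamming distance at least $\tau n$ in an $n$-fold product probability space. The blowing-up inequality (see [15]) states that
$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le e^{-\tau^2n}. \tag{6}$$
It also follows from McDiarmid's inequality applied to the distance from $\mathcal A$.

### C. Noise at the sampling scale

Suppose that $b=o(n)$ and $\delta\ge\eta h$. We imitate $T$ by a random move that keeps each point in its own small cell, and then apply (6) within the cells. Fix $s\in(0,1)$ and $L\ge2$. The constants $C$ below may depend on $M,v,\eta$, but not on $s$ or $L$.

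*Step 1: a move within cells.* Cut $M$ into cells by a cubic grid of side $L\delta$. Since $|Tx-x|\le C\delta$, averaging over shifts of the grid gives one for which
$$\alpha:=\mu\{x:\ x\text{ and }Tx\text{ lie in different cells}\}\le C/L.$$
Let $c_i$ be the cell of $p_i$, and put $n_0=\lceil sn\rceil$. Define clouds $Y$ and $Z$ as follows.

- For $i\le n_0$, set $Y_i=Z_i=p_i$.
- For $i>n_0$, set $Z_i=Tp_i$. If $Z_i\in c_i$, set $Y_i=Z_i$. Otherwise, draw $Y_i$ independently from $\mu$ conditioned on $c_i\setminus Tc_i$.

Because $T$ preserves $\mu$, we have $\mu(c_i\setminus Tc_i)=\mu(Tc_i\setminus c_i)$. Thus, given $c_1,\dots,c_n$, both $P$ and $Y$ have the product law $\bigotimes_i\mu(\cdot\mid c_i)$. For $i>n_0$, the pairs $(Y_i,Z_i)$ are i.i.d. with both marginals equal to $\mu$. They satisfy $\mathbb P(Y_i\ne Z_i)=\alpha$ and $|Y_i-Z_i|\le CL\delta$. Also,
$$\|Z-TP\|^2\le Cs\delta^2. \tag{7}$$

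*Step 2: rematching.* Matching each $Y_i$ with $Z_i$ only bounds the squared cost by $CL\delta^2$, which is too large. Instead, we route the discrepancy through the $n_0$ points that did not move.

Write $[x]$ for a unit mass at $x$, let $D=\{i:Y_i\ne Z_i\}$, and put
$$\gamma=\frac sn\sum_{i\le n_0}[p_i],\qquad \rho_Y=\frac1n\sum_{i\in D}[Y_i],\qquad \rho_Z=\frac1n\sum_{i\in D}[Z_i].$$
The rest of the two empirical measures is common to both and can stay in place. Hence
$$W(Y,Z)\le W(\gamma+\rho_Y,\gamma+\rho_Z). \tag{8}$$

We first smooth $\gamma$, whose mass $a$ lies in $[s^2,2s^2]$ for large $n$. Let $t=n_0^{-1/k}$, and let $K(x,\cdot)$ be the probability density with respect to $\mu$ proportional to $(1+|x-\cdot|/t)^{-k-3}$. By (4), the normalizing integral is comparable to $t^k$, and the second moment about $x$ is at most $Ct^2$. Put $g=n_0^{-1}\sum_{i\le n_0}K(p_i,\cdot)$. Since $k\ge2$,
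$$W(\gamma,ag\mu)^2\le Cs^2(sn)^{-2/k}\le Cs\delta^2. \tag{9}$$
For $y\in M$, let $\xi=t^{-1}\min_{i\le n_0}|y-p_i|$. Then $g(y)\ge c(1+\xi)^{-k-3}$, while (4) gives $\mathbb P(\xi>u)\le e^{-cu^k}$. Therefore
$$\sup_{y\in M}\mathbb E[1/g(y)]\le C. \tag{10}$$

Next, obtain $\tilde\rho_Y,\tilde\rho_Z$ by replacing each $[x]$ with $\nu_{x,\delta}$. Then
$$\mathbb E\,W(\rho_Y,\tilde\rho_Y)^2\le\alpha\delta^2,\qquad \mathbb E\,W(\rho_Z,\tilde\rho_Z)^2\le\alpha\delta^2. \tag{11}$$

By (4), the averages of a function $f$ over nested balls of radii $u\ge\delta$ and $2u$ differ by at most $C\delta^{1-k/2}\|\nabla_Mf\|_\mu$. The balls $B(Y_i,\delta)$ and $B(Z_i,\delta)$ are joined by $O(\log L)$ such steps. The Riesz representation theorem thus gives a unique field $w_i$, in the closure of the gradients along $M$, with
$$\int f\,d(\nu_{Y_i,\delta}-\nu_{Z_i,\delta})=\int\nabla f\cdot w_i\,d\mu,\qquad \|w_i\|_\mu\le C\delta^{1-k/2}\log L.$$
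The fields $w_i$ with $i>n_0$ are independent and vanish unless $i\in D$. They have mean zero, because $Y_i$ and $Z_i$ have the same law. So $w=\frac1n\sum_{i>n_0}w_i$ satisfies
$$\mathbb E\|w\|_\mu^2\le\frac{C\alpha\,\delta^{2-k}\log^2L}{n}\le C\delta^2\,\frac{\log^2L}{L},$$
where we used $n\delta^k\ge\eta^k$. Moreover, $w$ is independent of $g$. By (5) and (10),
$$\mathbb E\,W(ag\mu+\tilde\rho_Y,\ ag\mu+\tilde\rho_Z)^2\le C\delta^2\,\frac{\log^2L}{s^2L}.$$
Combining this with (7), (8), (9) and (11) by the triangle inequality, we obtain
$$\mathbb E\,W(Y,TP)^2\le C\delta^2\Big(s+\frac{\log^2L}{s^2L}\Big). \tag{12}$$

*Step 3: restoring the descriptor.* Condition on the cells, and put $\tau=\varepsilon^2/(4dL^2)$. For each value $\omega$ of $\Phi$, let $\mathcal A_\omega=\Phi^{-1}(\omega)\cap\prod_i c_i$. Let $\mathcal B_\omega\subset\prod_i c_i$ consist of the clouds at Hamming distance at least $\tau n$ from $\mathcal A_\omega$.

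By (6), one of these two sets has conditional probability at most $e^{-\tau^2n/2}$. Since $P$ and $Y$ have the same conditional law,
$$\sum_\omega\mathbb P(P\in\mathcal A_\omega,\ Y\in\mathcal B_\omega)\le2^be^{-\tau^2n/2}\to0.$$
Thus w.h.p. we can move fewer than $\tau n$ points of $Y$, each within its own cell, to reach a cloud $Q$ with $\Phi(Q)=\Phi(P)$. This cloud satisfies $\|Q-Y\|^2\le\tau dL^2\delta^2=(\varepsilon\delta/2)^2$.

By (12) and Markov's inequality, the conclusion of the Lemma fails with probability at most
$$C\varepsilon^{-2}\Big(s+\frac{\log^2L}{s^2L}\Big)+o(1).$$
Letting $n\to\infty$, then $L\to\infty$, and then $s\to0$ proves the first case.

### D. Smaller noise

Now suppose that $1\le b=o(n\delta)$. In this subsection, distances between clouds are unnormalized Frobenius distances, and $\|\cdot\|_2$ is the norm of $L^2(\mu^n)$.

Extend $v$ to a smooth compactly supported field on $\mathbb R^d$. For large $n$, its flow $\varphi_u$ is $2$-Lipschitz on clouds when $0\le u\le\delta$. The generator of this flow is $\mathcal D=\sum_iv(x_i)\cdot\nabla_i$.

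Let $\mathbb E_i$ denote averaging over the $i$-th point. For Lipschitz $f$ and $g$, incompressibility and the Poincaré inequality give
$$\Big|\int g\,\mathcal Df\,d\mu^n\Big|=\Big|\sum_i\int(g-\mathbb E_ig)\,v(x_i)\cdot\nabla_if\,d\mu^n\Big|\le C\|\nabla g\|_2\|\nabla f\|_2.$$
Such an estimate is known as a sector condition [16]. Its constant does not depend on $n$. Consequently, if $\log g$ is $2t$-Lipschitz and $0\le s\le\delta$, then
$$\|g\circ\varphi_s-g\|_2^2=-2\int_0^s\!\!\int g\,\mathcal D(g\circ\varphi_u)\,d\mu^n\,du\le C_1st^2\|g\|_2^2.$$
With $\ell=\lceil4C_1\delta t^2\rceil$ and $s=\delta/\ell$, this yields
$$\|\min(g,g\circ\varphi_s)\|_2\ge\tfrac12\|g\|_2. \tag{13}$$

Put $\rho=\varepsilon\delta\sqrt n$ and fix a value $\omega$ of $\Phi$. Let $\mathcal A$ be the set of $X\in M^n$ with $\Phi(X)=\omega$ and $\operatorname{dist}(TX,\Phi^{-1}(\omega))\ge\rho$, and suppose it is nonempty. Then $\operatorname{dist}(T\mathcal A,\mathcal A)\ge\rho$. As $T$ is $2$-Lipschitz, $X$ and $TX$ cannot both be at distance less than $\rho/3$ from $\mathcal A$.

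Let $f=e^{-t\operatorname{dist}(\cdot,\mathcal A)}$. Applying (13) successively to $g=\min_{0\le i\le j}f\circ\varphi_{is}$, for $j=0,\dots,\ell-1$, gives
$$\mu^n(\mathcal A)\le\|f\|_2^2\le4^\ell\,\|\min(f,f\circ T)\|_2^2\le4^\ell e^{-2t\rho/3}.$$
Take $t$ to be a small constant multiple of $\rho/\delta$. The bound becomes $4e^{-c\rho^2/\delta}=4e^{-c\varepsilon^2n\delta}$. Its sum over at most $2^b$ values $\omega$ tends to zero. This completes the proofs of the Lemma and of (b).

## V. Descriptors of linear size

Let $\delta=\eta h$ and $\varepsilon,\eta\le1$. In this section the constants $C$ do not depend on $\eta$.

*The descriptor.* The clouds $OX+N$ with $O\in\mathrm O(d)$, $X\in M^n$ and $\|N\|\le\delta$ have an $\varepsilon\delta$-net for $W$ of size $e^{O(n)}$. Indeed, polynomially many choices suffice for $O$, and $(C/\varepsilon)^{dn}$ suffice for $N$. The cloud $X$ can be rounded to a multiset on a net of $M$ with $C(\varepsilon\delta)^{-k}=O(n)$ points, and there are $e^{O(n)}$ such multisets. Let $\Phi(Q)=\tilde Q$ be a nearest element of the net of clouds.

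*The candidate.* Put $\delta'=(1+\varepsilon)\delta$. Find $V\in\mathrm O(d)$ and an ordering of $\tilde Q$ such that $\tilde Q=V(P+N_1)$ with $\|N_1\|\le\delta'$. These exist, since $V=O$ is a possible choice. Let $B_0P$ be the orthogonal projection of $N_1$ onto $\{BP:B^t=-B\}$, and return $Ve^{B_0}$.

*Few accidental matches.* We claim that w.h.p., simultaneously for all $R\in\mathrm O(d)$,
$$\#\{i:\ |Rp_i-p_j|\le\sqrt\eta\,h\ \text{ for some }j\ne i\}\le C\eta n. \tag{14}$$
First fix $R$, double the radius, and consider only $j<i$. Given the preceding points, index $i$ is counted with probability at most $Cn(\sqrt\eta\,h)^k\le C\eta$. By Azuma's inequality, the count exceeds $(C+1)\eta n$ with exponentially small probability. The case $j>i$ is symmetric. A union bound over a net of $\mathrm O(d)$ of polynomial size proves (14).

*The error.* Let $R=V^tO$. An optimal matching of $RP$ with $P+N_1$ has cost at most $\delta'$, so its permutation $\pi$ satisfies
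$$\frac1n\sum_i|Rp_i-p_{\pi(i)}|^2\le(2\delta')^2\le16\eta^2h^2.$$
By Markov's inequality and (14), the set $D=\{i:\pi(i)\ne i\}$ has at most $C\eta n$ elements. For small $\eta$, the remaining points have a uniformly positive definite second moment matrix. Hence $R=e^B$ with $B$ antisymmetric and $|B|\le C\delta$.

Let a subscript $D$ or $D^c$ mean that all other columns are set to zero. The cloud $Z=BP-N_1$ satisfies $\|Z\|\le C\delta$ and $\|Z_{D^c}\|\le\delta'+O(\delta^2)$. Its projection $X=(B-B_0)P$ satisfies $\|X_D\|\le C\sqrt\eta\,\|X\|$, because $M$ is bounded. Therefore
$$\|X\|^2=\langle X,Z\rangle\le\|X\|\,\big(\delta'+C\sqrt\eta\,\delta+O(\delta^2)\big).$$
The error of the candidate is $\|X\|+O(\delta^2)$, so $\operatorname{amp}(P)\le1+\varepsilon+C\sqrt\eta+o(1)$. Starting with $\varepsilon/2$ and taking $\eta$ small proves (c).

## VI. Possible modifications

One may also restart ICP from several nearby poses. Suppose that $G$ is trivial, and allow a fixed number $K$ of candidates with no separation requirement. Let $e_K$ be the least radius for which $K$ balls of the norm $I^{1/2}$ cover the ellipsoid $\mathcal E=\{A:I^*(A)\le1\}$. Then (a) and (b) hold with $K$ candidates, and with $\kappa=e_1$ replaced by $e_K$.

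For the upper bound, Section III gives $B-B_V\in(1+\varepsilon')\delta\,\mathcal E$ for any fixed $\varepsilon'>0$, once $r$ and $n$ are large. Return $V\exp(B_V+\delta A_j)$, where the $A_j$ are the centers of an optimal covering.

For the lower bound, apply the construction of Section IV-A to every $A$ in a fine finite net of the interior of $\mathcal E$. All the resulting admissible pairs $(e^{\delta A},Q_A)$ produce the same list. A candidate with error $O(\delta)$ for one of them has the form $e^{\delta A_j}$ with $A_j$ bounded, and its error is $\delta\,(I(A-A_j)^{1/2}+o(1))$. So $K$ balls of radius $\operatorname{amp}(P)+o(1)$ cover the net.

## VII. Comparison to E–Init

Suppose that $\Lambda=\int xx^t\,d\mu$ has eigenvalues $\lambda_1>\dots>\lambda_d$. Clip the entries of $QQ^t/n$ to a large bounded range and round them to multiples of $\delta^2$. Then *E–Init* is an $O(\log(1/\delta))$-bit initializer with $2^d$ candidates. Its final nearest-neighbor test only selects from this list, and cannot reduce the amplification.

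**Corollary.** *The amplification of E–Init converges in probability to*
$$\kappa_E=\max_{i<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\ \ge\ \kappa.$$
*For a centered solid ellipsoid, $\kappa_E=\kappa$, so no initializer covered by (b) asymptotically improves on E–Init. If no nontrivial one-parameter group of linear maps preserves $\mu$, then $\kappa<\kappa_E$, so M–Init is strictly better.*

*Proof.* Write $Q=O(P+N)$ and work in an eigenbasis of $PP^t/n$, with eigenvalues $\hat\lambda_i\to\lambda_i$. Put $g_{ij}(x)=x_je_i+x_ie_j$. By first-order perturbation theory, the candidate near $O$ is $Oe^B$ with
$$B_{ij}=\frac{\langle g_{ij}(P),N\rangle}{\hat\lambda_j-\hat\lambda_i}+O(\delta^2).$$
The clouds $g_{ij}(P)$, $i<j$, are orthogonal with squared norms $\hat\lambda_i+\hat\lambda_j$. Also $\|BP\|^2=\sum_{i<j}(\hat\lambda_i+\hat\lambda_j)B_{ij}^2$. Maximizing over $\|N\|\le\delta$ gives the limit $\kappa_E$.

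Let $S_Ax$ be the projection of $Ax$ onto the gradients of quadratic forms, so that $S_A$ is symmetric. In an eigenbasis of $\Lambda$,
$$I(A)=\sum_{i<j}(\lambda_i+\lambda_j)A_{ij}^2,\qquad I^*(A)\ge\|S_Ax\|_\mu^2=\sum_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}A_{ij}^2. \tag{15}$$
Hence $\kappa\le\kappa_E$. If $\kappa=\kappa_E$, a maximizer $A$ in (1) gives equality in (15). Then $H=A-S_A\ne0$ satisfies $\Pi(Hx)=0$, and (2) provides a one-parameter group preserving $\mu$.

Finally, for any $A$, the field $Hx=(A-S_A)x$ is orthogonal to all symmetric linear fields. This means that $H\Lambda$ is antisymmetric. So $e^{tH}$ preserves both volume and the form $x^t\Lambda^{-1}x$. For a centered solid ellipsoid it therefore preserves $\mu$, and by (2) equality holds in (15) for every $A$. ∎

The inequality $\kappa\le\kappa_E$ and its equality case for ellipsoids are classical in other language, and the latter also appears in [9, Theorem 1]. For a planar domain and a unit rotation, $I-I^*$ is the torsional rigidity per unit area, and $\kappa\le\kappa_E$ is Nicolai's inequality [17]. What the Theorem adds is optimality among all descriptors of sublinear size.

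As an example, take the centered solid cube. Its covariance ellipsoid is a ball, so the principal axes of the shape are undefined. By cubic symmetry, $I^*$ is a multiple of $I$. For rotation about a coordinate axis, the computation reduces to the unit square, which has polar moment $1/6$ and torsional rigidity approximately $0.1406$ [17]. Thus
$$\kappa\approx(1-6\cdot0.1406)^{-1/2}\approx2.53.$$
*M–Init* approaches this value with at most $48$ candidates.

## VIII. Conclusion

For noise at the sampling scale, the best robustness available from a sublinear descriptor is determined by the rigid and fluid inertia of the shape. Finitely many moments approach the optimum, and the covariance ellipsoid attains it on solid ellipsoids. Any further improvement requires a constant number of bits per point.

These results are asymptotic and concern the starting pose, before ICP refines it using the full clouds. The lower bound is for worst-case noise of a given mean square size. We leave open whether the same threshold holds for the average error under the Gaussian noise models of [2].
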